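# THE MINIMAX COST OF A POLICY GRADIENT THROUGH A DIFFERENTIABLE SIMULATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentiable simulators promise policy gradients whose cost does not grow with the action dimension $d$. Backpropagation keeps this promise while the discount $\gamma$ outweighs the rate $\Lambda$ at which the closed loop separates states, and it can explode beyond that threshold. We determine what the best possible algorithm achieves on either side. We consider deterministic tasks with bounded rewards, bounded first derivatives and separation rate $\Lambda$, with horizon $H=1/\log(1/\gamma)\ge1$ and Gaussian action noise of width $\sigma\le H^{-1/2}$. No hyperbolicity or controllability is assumed. Let $\alpha=\log(1/\gamma)/\log\Lambda$. From $N\ge d$ rollouts, the minimax mean square error for the gradient of the noisy actor's return has order $H^4/N$ when $\alpha>1$, and order $(H^4/N)(d/\sigma^2H)^{1-\alpha}$ when $\alpha<1$. Truncated backpropagation with a likelihood-ratio tail attains these rates, and no adaptive algorithm improves on them, even with derivatives of every order. Without derivatives, the minimax error is larger by a factor of order $d$ in the first case and $d^{\alpha}$ in the second. The Hölder exponent of the action value is therefore also the exponent of what differentiating the simulator saves. The same rates govern one strongly regularised update of the actor.

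## 1 INTRODUCTION

A policy gradient can be computed from a simulator in two ways. The likelihood-ratio method [2] correlates the return with the noise in the actions, and its variance grows with the number $d$ of action coordinates. Backpropagation differentiates the return along the trajectory, and it obtains all partial derivatives for a constant multiple of the cost of one evaluation [3]. Saving this factor $d$ is a main reason for making simulators differentiable.

The saving depends on the closed loop. If the loop enlarges a displacement by $\Lambda$ per step, the reward collected $t$ steps after an action contributes up to $(\gamma\Lambda)^t$ to the derivative. A recent study of deterministic actor–critic methods [1] shows that the action-gradient exists when $\gamma\Lambda<1$, and that beyond this threshold the action value may be only Hölder, with exponent $\alpha=\log(1/\gamma)/\log\Lambda$. It finds 33 of 42 trained agents beyond the threshold. Under hyperbolicity and accessibility assumptions, it also shows that a converged, smoothed critic still gives the right update on average, with variance at most of order $\sigma^{2\alpha-2}$ per sample.

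That account takes the critic as given, and leaves open what the gradient costs to obtain. The explosion of backpropagation could be a defect of one formula, which a better estimator, a critic or a learned model would avoid. We show that part of the loss is unavoidable, and we determine that part. Beyond the threshold, in the small-noise setting of Section 2, the least worst-case mean square error that any algorithm reaches from $N\ge d$ rollouts is

$$\asymp\ \frac{H^4}{N}\Big(\frac{d}{\sigma^2H}\Big)^{1-\alpha}.\tag{1}$$

Earlier work studies particular estimators. The exponent $\alpha$ also governs the roughness of the return in the parameters [4]. Exploding gradients have been documented, and treated by weighting first-order against zeroth-order estimates [5, 6, 7, 8], by closing a short window of backpropagation with a critic [9], and by moving a path perturbation gradually onto the noise [10]. Shadowing methods aim at a cost governed by the number of unstable directions [11]. Lower bounds for all algorithms are known when only function values are observed [12, 13]. We know of none that describes what derivatives are worth in an unstable loop.

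We give the minimax error with derivatives (Theorem 1) and without them (Theorem 2), for every number of rollouts and with constants independent of $\gamma,\Lambda,\sigma$ and $d$ (Section 3). Beyond the threshold, the lower bound survives uniform bounds on all higher derivatives. For first-order access its power of $d$ survives, up to a logarithm, even when such a task has only one unstable direction. The rates also hold for algorithms that compute a strongly regularised update without forming a gradient (Section 4).

## 2 Setting

A task has states $\mathbf s\in\mathbb R^{d_S}$, actions $\mathbf a\in\mathbb R^d$, dynamics $\mathbf s'=F(\mathbf s,\mathbf a)$, a reward $r$, a reset distribution $p_0$ and an actor $\mu_{\boldsymbol\theta}$. The dimensions of the state and of the parameter are arbitrary. The actor plays $\mathbf a_t=\mu_{\boldsymbol\theta}(\mathbf s_t)+\mathbf u_t$, with offsets $\mathbf u_t=\sigma\boldsymbol\xi_t$ and independent $\boldsymbol\xi_t\sim\mathcal N(\mathbf 0,\mathbf I)$. With $r_t=r(\mathbf s_t,\mathbf a_t)$, its return is

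$$J_\sigma(\boldsymbol\theta)=\mathbb E\sum_{t\ge0}\gamma^t r_t.\tag{2}$$

We write $f(\mathbf s,\mathbf u)=F(\mathbf s,\mu_{\boldsymbol\theta}(\mathbf s)+\mathbf u)$ and $\rho(\mathbf s,\mathbf u)=r(\mathbf s,\mu_{\boldsymbol\theta}(\mathbf s)+\mathbf u)$. Norms are Euclidean, and operator norms for derivatives. Fix $K\ge2$ and $\Lambda>1$.

**Assumption 1.** *The maps $F$, $r$ and $\mu$ are continuously differentiable, $|r|\le1$, and $\|\nabla_{\boldsymbol\theta}\mu\|\le K$ at every state and parameter. At the current parameter, $\|\nabla\rho\|\le K$, $\|\partial_{\mathbf u}f\|\le K$, and along every trajectory, with any offsets,*

$$\|\partial_{\mathbf s}f(\mathbf s_t,\mathbf u_t)\cdots\partial_{\mathbf s}f(\mathbf s_1,\mathbf u_1)\|\le K\Lambda^t.\tag{3}$$

**Algorithms.** An algorithm knows everything except $F$ and $r$. In one *rollout of order* $q\in\{0,1,\dots,\infty\}$ it places the simulator in any state and plays actions of its choice for as long as it likes. At every step it observes $F$, $r$ and their derivatives up to order $q$. Its choices may be random and may depend on all it has seen. Its computation is unrestricted, so it may fit a critic or a model. For $N\ge1$ rollouts and an output $\hat{\mathbf g}$, the minimax error is

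$$\mathcal R_q(N)=\inf_{\text{algorithms}}\ \sup_{\text{tasks}}\ \mathbb E\,\|\hat{\mathbf g}-\nabla J_\sigma(\boldsymbol\theta)\|^2,\tag{4}$$

where the supremum is over the tasks with action dimension $d$ that satisfy Assumption 1.

**Scales.** We put

$$H=\frac1{\log(1/\gamma)},\qquad \nu=\sigma\sqrt H,\qquad D=\min\{d,N\},\qquad h=\frac{\nu}{\sqrt D}.\tag{5}$$

Here $\nu$ is the noise accumulated over one horizon. *Throughout we assume $H\ge1$ and $0<\nu\le1$.* This includes the usual values $\gamma=0.99$, $\sigma=0.1$.

The rates are expressed through

$$S(y)=\sum_{t\ge0}\gamma^t\min\{1,\,y\Lambda^t\},\qquad 0<y\le1,\tag{6}$$

the worst-case form of the discounted distance between two copies of the simulator used in [1]. With constants that depend only on $\alpha$ (Appendix A),

$$\frac{S(y)}{y}\asymp H\cdot\begin{cases}1,&\alpha>1,\\ \log(e/y),&\alpha=1,\\ y^{\alpha-1},&\alpha<1.\end{cases}\tag{7}$$

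## 3 What a gradient costs

### 3.1 Where to stop backpropagating

Write $\Psi_k=\nabla_{\boldsymbol\theta}\mu_{\boldsymbol\theta}(\mathbf s_k)$. The gradient has one term for each action and each reward that follows it, and every term has two expressions (Appendix A):

$$\nabla J_\sigma=\sum_{j\ge0}\gamma^j\sum_{k\le j}\mathbf g_{kj},\qquad \mathbf g_{kj}=\mathbb E\big[\Psi_k^\top\nabla_{\mathbf u_k}r_j\big]=\frac1\sigma\,\mathbb E\big[r_j\,\Psi_k^\top\boldsymbol\xi_k\big].\tag{8}$$

The first integrand can grow like $\Lambda^{j-k}$, but its size does not depend on $d$. The second has size $\sqrt d/\sigma$ at every lag. We use the first at lags below the separation time of the displacement $h$,

$$t^*=\big\lceil\log(1/h)/\log\Lambda\big\rceil,\tag{9}$$

and the second from then on. Draw a step $k$ with probability $(1-\gamma)\gamma^k$, independently of the rollout. With $\mathbf m_j=\sum_{i\le j}\Psi_i^\top\boldsymbol\xi_i$, set

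$$\mathbf X_{\rm head}=\frac{\Psi_k^\top}{1-\gamma}\sum_{t<t^*}\gamma^t\,\nabla_{\mathbf u_k}r_{k+t},\qquad \mathbf X_{\rm tail}=\frac1\sigma\sum_{j\ge t^*}\gamma^jr_j\,\mathbf m_{j-t^*}.\tag{10}$$

The head takes one backward pass of $t^*$ steps. When $N\ge d$, the estimator is the average of $\mathbf X_{\rm head}+\mathbf X_{\rm tail}$ over the rollouts, and it is unbiased. When $N<d$, it is the average of the head alone.

### 3.2 No algorithm does better

A rollout with derivatives returns at least $d$ numbers, so a lower bound needs a task on which these numbers say almost nothing. We hide a direction $\mathbf w\in\mathbb R^d$ and divide the space of accumulated actions into exponentially many known cells. Each cell stores one bit, the side of the hyperplane $\mathbf w^\perp$ on which its centre lies. The gradient of the return is correlated with $\mathbf w$. A rollout meets only one cell, however, and all its derivatives together reveal only that cell's bit.

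The cells can be chosen so that their walls are about $\sqrt d$ times thinner than the noise. Dynamics with a bounded first derivative can therefore write the bit into the state at amplitude $\nu/\sqrt d$. The loop amplifies it, and its effect on the return is of order $S(\nu/\sqrt d)$. This is also the quantity that bounds the estimator of Eq. 10.

**Theorem 1 (With derivatives).** *Under Assumption 1, with $H\ge1$ and $\sigma^2H\le1$, for all $d,N\ge1$ and every order $1\le q\le\infty$,*

$$\mathcal R_q(N)\asymp\frac{H^2}{N}\Big(\frac{S(h)}{h}\Big)^2,\qquad h=\sigma\sqrt{\frac{H}{\min\{d,N\}}},\tag{11}$$

*with constants that depend only on $K$. The estimator of Section 3.1 attains this rate using first derivatives (proof in Appendices B.1 and B.4).*

For $\alpha<1$ and $N\ge d$ this is Eq. 1. The power $\sigma^{2\alpha-2}$, which appears in [1] for a converged critic, is thus reached without a critic, and no algorithm improves it. For $N\le d$ the error falls only as $N^{-\alpha}$. Beyond the threshold, $N^{-\alpha}$ is therefore the best rate that holds uniformly in the dimension.

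### 3.3 Without derivatives

A simulator that returns only values can still be run twice, with the same reset and the same noise outside a block of about $H$ steps. The two returns differ by at most order $S(\nu)$. Correlating this difference with the noise of the block estimates that block's share of the gradient.

**Theorem 2 (Without derivatives).** *Under the hypotheses of Theorem 1, with constants that depend only on $K$,*

$$\mathcal R_0(N)\asymp\frac{H^2\min\{d,N\}}{N}\Big(\frac{S(\nu)}{\nu}\Big)^2\tag{12}$$

*(proof in Appendices B.1 and B.5).*

Derivatives therefore divide the minimax error by $(S(\nu)/S(h))^2$, up to constants. Table 1 evaluates both theorems.

| | with derivatives | without derivatives | ratio |
|---|---|---|---|
| $\gamma\Lambda<1$ | $1$ | $D$ | $D$ |
| $\gamma\Lambda=1$ | $\log^2(eD/\nu^2)$ | $D\log^2(e/\nu^2)$ | $D\log^2(e/\nu^2)/\log^2(eD/\nu^2)$ |
| $\gamma\Lambda>1$ | $(D/\nu^2)^{1-\alpha}$ | $D\,\nu^{2\alpha-2}$ | $D^{\alpha}$ |

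Table 1: Minimax error in units of $H^4/N$, with $D=\min\{d,N\}$ and $\nu^2=\sigma^2H\le1$, up to constants that depend on $K$ and $\alpha$.

At $\alpha=0.03$, the two-copy exponent reported in [1] for HalfCheetah and Ant, the factor $D^\alpha$ is below two for every $D\le10^{10}$.

## 4 What does not lower the cost

### 4.1 Smoothness and few unstable directions

We say that a task has *one unstable direction* if every product of Jacobians in Eq. 3 has at most one singular value above one. A family of tasks is *uniformly smooth* if, for each $j\ge2$, the $j$-th derivatives of $F$ and $r$ are bounded by a constant that depends only on $j$.

The tasks that prove Theorem 1 have one unstable direction, but their walls are sharply curved. The curvature can be removed by letting the loop expand the actions before they meet the cells, which takes $D$ unstable directions. To obtain both properties at once, we replace the cells by a smooth random field that masks the hidden direction.

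**Theorem 3 (Smooth tasks).** *Let $\alpha<1$, $H\ge1$ and $\sigma^2H\le1$. The following hold on tasks that satisfy Assumption 1, with constants that depend only on $\alpha$.*

*(a) For every $1\le q\le\infty$, the lower bound of Theorem 1 holds on a uniformly smooth family.*

*(b) On a uniformly smooth family with one unstable direction, every algorithm that uses $N$ rollouts of order one has worst-case mean square error at least*

$$c\,\frac{H^4}{N}\,\frac{D^{1-\alpha}}{(\log 2D)^{\alpha}}.\tag{13}$$

*Part (b) also holds at $\sigma=0$, and on its family $J_\sigma$ is analytic in $\boldsymbol\theta$ (proof in Appendix C.1).*

The case $\sigma=0$ concerns the deterministic policy gradient itself. Even when that gradient exists and the loop stretches a single direction, its cost can grow as a power of the action dimension.

### 4.2 Updating the actor directly

An algorithm might try to improve the actor without estimating a gradient. Consider a proximal update, which seeks the maximiser of

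$$P(\boldsymbol\theta')=J_\sigma(\boldsymbol\theta')-\frac\lambda2\|\boldsymbol\theta'-\boldsymbol\theta\|^2.\tag{14}$$

For an actor whose parameter shifts its action, $\lambda\asymp H^2/\sigma^2$ corresponds to a Kullback–Leibler penalty on one horizon of actions, weighted by the size $H$ of the return.

**Theorem 4 (One proximal update).** *Let $H\ge1$, $\sigma^2H\le1$ and $\lambda\ge C_*H^2/\sigma^2$, for a sufficiently large absolute constant $C_*$. Consider the tasks that satisfy Assumption 1 at every parameter and for which $\nabla J_\sigma$ is $\lambda/2$-Lipschitz. For every $0\le q\le\infty$, the minimax value of $\mathbb E[\max P-P(\hat{\boldsymbol\theta})]$ over algorithms with $N$ rollouts of order $q$ is $\asymp\mathcal R_q(N)/\lambda$, with constants that depend only on $K$ (proof in Appendix C.2).*

## 5 Conclusion

The threshold at which the action value can lose its derivative is also the one at which the worst-case cost of a policy gradient begins to grow with the dimension. In the small-noise setting studied here, derivatives save a factor $d$ below it and a factor $d^\alpha$ beyond it, once $N\ge d$. An optimal estimator backpropagates for the separation time of the displacement $\sigma\sqrt{H/d}$ and treats later rewards by likelihood ratios.

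These results concern the worst case at a known separation rate, so a particular task may be easier. They price one gradient or one proximal update. We do not determine the cost of a whole nonconvex training run, or whether the logarithm in Eq. 13 is necessary.

## References

[1] Anonymous. Deterministic actor–critic without an action-gradient. Submitted to the *International Conference on Learning Representations*, 2027.

[2] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

[4] T. Wang, S. Herbert, and S. Gao. Fractal landscapes in policy optimization. In *Advances in Neural Information Processing Systems*, 2023.

[5] P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. In *International Conference on Machine Learning*, 2018.

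[6] L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

[7] H. J. T. Suh, M. Simchowitz, K. Zhang, and R. Tedrake. Do differentiable simulators give better policy gradients? In *International Conference on Machine Learning*, 2022.

[8] K. Onoda, P. Parmas, M. Yaguchi, and Y. Matsuo. Does "Do differentiable simulators give better policy gradients?" give better policy gradients? arXiv:2604.18161, 2026.

[9] J. Xu, V. Makoviychuk, Y. Narang, F. Ramos, W. Matusik, A. Garg, and M. Macklin. Accelerated policy learning with parallel differentiable simulation. In *International Conference on Learning Representations*, 2022.

[10] A. Ni. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718.

[11] A. Ni and Q. Wang. Sensitivity analysis on chaotic dynamical systems by non-intrusive least squares shadowing (NILSS). *Journal of Computational Physics*, 347, 2017.

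[12] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61, 2015.

[13] A. Alabdulkareem and J. Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[16] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *IEEE Symposium on Foundations of Computer Science*, 2008.

[17] J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.

[18] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, 65, 2021.

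[19] N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68, 1950.

## A Proofs of Section 2 and of Eq. 8

The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on $K$ in upper bounds and are absolute in lower bounds, unless a subscript says otherwise. We use $1/x\le1/(1-e^{-x})\le1+1/x$, which gives $H\le1/(1-\gamma)\le2H$.

**Lemma 1 (The sum $S$).** *For $y,\varepsilon\in(0,1]$ we have $S(y)\ge Hy$ and $S(\varepsilon y)\ge\varepsilon S(y)$, and Eq. 7 holds.*

*Proof.* The two inequalities follow term by term. Let $\tau$ be the least integer $t\ge0$ with $y\Lambda^t\ge1$. Then

$$S(y)=y\sum_{t<\tau}(\gamma\Lambda)^t+\frac{\gamma^\tau}{1-\gamma},\qquad y^\alpha/e\le\gamma^\tau\le y^\alpha,\tag{15}$$

and $\gamma\Lambda=\exp((1-\alpha)/(\alpha H))$. The second term has order $Hy^\alpha$. If $\alpha<1$, the first is at most $ey^\alpha(1+\alpha H/(1-\alpha))$. If $\alpha=1$, it equals $y\lceil H\log(1/y)\rceil$. If $\alpha>1$, then $Hy\le S(y)\le y/(1-\gamma\Lambda)\le y(1+\alpha H/(\alpha-1))$. □

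Regard $r_j$ as a function of $\mathbf s_0$ and the offsets. Assumption 1 and the chain rule give

$$\|\nabla_{\mathbf u_k}r_j\|\le K^3\Lambda^{j-k}\qquad(k\le j).\tag{16}$$

The sequence $\mathbf m_j$ is a martingale, so for every unit vector $\mathbf e$

$$\mathbb E\|\mathbf m_j\|^2\le K^2(j+1)d,\qquad\mathbb E(\mathbf e\cdot\mathbf m_j)^2\le K^2(j+1).\tag{17}$$

**Lemma 2 (The gradient).** *$J_\sigma$ is differentiable and Eq. 8 holds.*

*Proof.* Given $\mathbf s_0$, the states and rewards are functions of the actions that do not involve the parameter. The likelihood ratio of $(\mathbf a_0,\dots,\mathbf a_j)$ under $\boldsymbol\theta'$ against $\boldsymbol\theta$ is

$$\exp\sum_{k\le j}\Big(\frac{\boldsymbol\Delta_k\cdot\boldsymbol\xi_k}{\sigma}-\frac{\|\boldsymbol\Delta_k\|^2}{2\sigma^2}\Big),\qquad\boldsymbol\Delta_k=\mu_{\boldsymbol\theta'}(\mathbf s_k)-\mu_{\boldsymbol\theta}(\mathbf s_k).$$

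Since $\|\boldsymbol\Delta_k\|\le K\|\boldsymbol\theta'-\boldsymbol\theta\|$, dominated convergence gives $\nabla\mathbb Er_j=\mathbb E[r_j\mathbf m_j]/\sigma$. This holds at every parameter, with norm at most $K\sqrt{j+1}/\sigma$ by Eq. 17. The series in Eq. 2 can therefore be differentiated term by term. The two forms of $\mathbf g_{kj}$ agree by Gaussian integration by parts in $\boldsymbol\xi_k$, on which $\Psi_k$ does not depend. □

## B Proofs of Section 3

### B.1 The upper bounds

**With derivatives.** By Eq. 16 and Eq. 15 at $y=h$,

$$\|\mathbf X_{\rm head}\|\le2K^4H\sum_{t<t^*}(\gamma\Lambda)^t\le CH\,\frac{S(h)}h.$$

For the tail, use Eq. 17, the bound $\sum_i\gamma^i\sqrt{i+1}\le CH^{3/2}$, and $H\gamma^{t^*}\le S(h)$:

$$\|\mathbf X_{\rm tail}\|_{L^2}\le\frac{C\sqrt d}{\sigma}\gamma^{t^*}H^{3/2}\le CH\sqrt{\frac dD}\,\frac{S(h)}h,\qquad\|\mathbb E\mathbf X_{\rm tail}\|\le\frac{CH}{\sqrt D}\,\frac{S(h)}h.$$

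The bound on the mean uses the second inequality of Eq. 17 in place of the first. By Eq. 8, the means of the head and the tail add up to $\nabla J_\sigma$. If $N\ge d$, the estimator is unbiased and its variance is at most $CH^2(S(h)/h)^2/N$. If $N<d$, then $D=N$, and its variance and its squared bias both obey this bound.

**Without derivatives.** Let $m=\lceil H\rceil$, and let block $l\ge0$ consist of the steps $lm\le k<(l+1)m$. Run the actor once, with discounted return $R$, and put $\mathbf m^{(l)}=\sum_{k\in\text{block }l}\Psi_k^\top\boldsymbol\xi_k$. Run it again with the same reset and noises, except that the noises of block $l$ are drawn afresh. Call the new rewards $r_j'$ and their discounted sum $R^{(l)}$.

Given everything except the original noises of the block, $R^{(l)}$ is fixed and $\mathbf m^{(l)}$ has mean zero. Hence Eq. 8 gives

$$\nabla J_\sigma=\frac1\sigma\sum_{l\ge0}\mathbb E\big[(R-R^{(l)})\,\mathbf m^{(l)}\big].$$

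The rewards of the two runs agree before step $lm$. By Eq. 16, $r_{lm+t}$ is a $K^3\sigma\sqrt m\,\Lambda^t$-Lipschitz function of the noises of the block. An $L$-Lipschitz function of a standard Gaussian vector lies within $CL$ of its mean in $L^4$ [14]. Thus $\|r_{lm+t}-r'_{lm+t}\|_{L^4}\le C\min\{1,\nu\Lambda^t\}$, and

$$\|R-R^{(l)}\|_{L^4}\le Ce^{-l}S(\nu).$$

Burkholder's inequality gives $\|\mathbf m^{(l)}\|_{L^4}\le C\sqrt{Hd}$.

Draw $l$ with probability $2^{-l-1}$ and return $2^{l+1}(R-R^{(l)})\mathbf m^{(l)}/\sigma$. This estimate uses two rollouts and is unbiased. Its second moment is at most

$$C\sum_l2^le^{-2l}\,\frac{Hd\,S(\nu)^2}{\sigma^2}\le CH^2d\,\Big(\frac{S(\nu)}\nu\Big)^2.$$

Averaging proves the upper bound of Theorem 2 for $N\ge2d$. Using $\|\mathbf e\cdot\mathbf m^{(l)}\|_{L^2}\le K\sqrt m$ in the same sum gives

$$\|\nabla J_\sigma\|\le CH\,S(\nu)/\nu,\tag{18}$$

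so the output $\mathbf 0$ suffices for $N<2d$. □

Finite rollouts are enough for both estimators. Setting the rewards to zero from step $T=\lceil H\log(N/\nu^2)\rceil$ on preserves these bounds. It moves the gradient by at most $\sum_{j\ge T}\gamma^jK\sqrt{j+1}/\sigma\le CH^2/\sqrt N$, which is within both rates because $S(y)\ge Hy$.

### B.2 The hard tasks

In every lower bound we let the unknown part of the task depend only on the first $D$ action coordinates. We may therefore assume $d=D\le N$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-5,5)$, $\chi(0)=1$ and $|\chi'|\le\frac14$. Let $\Lambda_1,\Lambda_2\in\{1,\Lambda\}$. Let $\kappa_1,\dots,\kappa_M$ be smooth functions on $\mathbb R^d$ with $|\kappa_i|\le1$ and $\|\nabla\kappa_i\|\le\frac12$. The state is $(z_1,z_2,\mathbf x,y)$, where $z_1$ is a clock and $z_2$ a label, and

$$z_1'=z_1+10,\quad z_2'=z_2,\quad\mathbf x'=\Lambda_1\mathbf x+\mathbf a,\quad y'=\Lambda_2y+\chi(z_1)\sum_{i=1}^M\chi(z_2-10i)\,\kappa_i(\mathbf x).\tag{19}$$

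The reward is $\tanh y$, the actor is $\mu_{\boldsymbol\theta}\equiv\boldsymbol\theta\in\mathbb R^d$, and the current parameter is $\mathbf 0$. The reset has $z_1=-10m$ for an integer $m\ge1$, $z_2$ uniform on $\{10,\dots,10M\}$, $\mathbf x=\mathbf 0$ and $y=0$. Only the $\kappa_i$ are unknown.

**The assumption holds.** From any initial state and under any actions, the clock lies in the support of $\chi$ at no more than one step. At every other step the Jacobian is diagonal, with norm at most $\Lambda$. At that step it has one additional row of norm at most one. So Eq. 3 holds with $K=2$, at every parameter, and the other bounds are immediate. If $\Lambda_1=1$, every product of Jacobians differs from a coordinate projection in one row, so the task has one unstable direction.

**A rollout is one query.** At all steps but one, the last term of Eq. 19 vanishes near the state. At the remaining step it involves at most one $\kappa_i$. A rollout of order $q$ can thus be simulated from the derivatives up to order $q$ of one $\kappa_i$ at one point.

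**The return.** Put $A=\sum_{k<m}\Lambda_1^k$ and $B^2=\sigma^2\sum_{k<m}\Lambda_1^{2k}$. Then $\mathbf x_m$ has the law of $A\boldsymbol\theta+B\boldsymbol\xi$, with $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$. With $W(y)=\sum_{t\ge0}\gamma^t\tanh(\Lambda_2^ty)$,

$$J_\sigma(\boldsymbol\theta)=\frac{\gamma^{m+1}}M\sum_i\mathbb E\,W\big(\kappa_i(A\boldsymbol\theta+B\boldsymbol\xi)\big),\qquad\nabla J_\sigma(\mathbf 0)=\frac{\gamma^{m+1}A}{BM}\sum_i\mathbb E\big[\boldsymbol\xi\,W(\kappa_i(B\boldsymbol\xi))\big].\tag{20}$$

The return is a Gaussian convolution of a bounded function, so it is analytic. The function $W$ is odd, increasing, and concave on $[0,\infty)$. When $\Lambda_2=\Lambda$, we have $W\ge\frac34S$ on $(0,1]$.

If $\kappa_i(\mathbf x)=\varepsilon G_i(\mathbf x/B)$, put $\omega(u)=W(\varepsilon u)/W(\varepsilon)$. Then Eq. 20 reads

$$\nabla J_\sigma(\mathbf 0)=\gamma^{m+1}\frac ABW(\varepsilon)\cdot\frac1M\sum_i\mathbf b_i,\qquad\mathbf b_i=\mathbb E_{\boldsymbol\xi}\big[\boldsymbol\xi\,\omega(G_i(\boldsymbol\xi))\big].\tag{21}$$

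The function $\omega$ is odd and increasing, with $\omega(1)=1$ and $|\omega(u)|\le\max\{1,|u|\}$. We use no other property of it.

### B.3 From one function to many

**Definition 1 (Hidden vector).** A random oracle *hides* a random vector $\mathbf b\in\mathbb R^d$ with constant $C_0\ge1$ if there is a random $\mathbf w\in\mathbb R^d$, on the same probability space, such that:

(i) $\mathbb E\mathbf b=\mathbf 0$, $\|\mathbf b\|\le C_0$, $\mathbb E\|\mathbf w\|^2\le C_0^2d$ and $\mathbb E[\mathbf w\cdot\mathbf b]\ge\sqrt d/C_0$;

(ii) for every $k\ge0$, any algorithm that makes at most $k$ queries and returns $\mathbf e$ with $\|\mathbf e\|\le1$ has $\mathbb E[\mathbf w\cdot\mathbf e]\le C_0\sqrt k$.

The next lemma averages independent copies, in the manner of Bakhvalov's lower bounds for integration [15].

**Lemma 3 (Averaging).** *Suppose an oracle hides $\mathbf b$ with constant $C_0$. Let $N\ge d$, $\delta=1/(32C_0^6)$ and $M=\lceil2N/(\delta^2d)\rceil$, and take $M$ independent copies. Any algorithm that makes $N$ queries in total estimates $\bar{\mathbf b}=M^{-1}\sum_i\mathbf b_i$ with mean square error at least $\delta^2/(2M)\ge\delta^4d/(6N)$. Moreover $\mathbb E\|\bar{\mathbf b}\|^2\le C_0^2/M$.*

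*Proof.* **One copy.** Let $k=\lfloor\delta d\rfloor$, and let $\hat{\mathbf b}$ be computed from at most $k$ queries. Let $\tilde{\mathbf b}$ be its projection on the ball of radius $C_0$, which is at least as close to $\mathbf b$. By (i) and (ii),

$$\mathbb E[\mathbf w\cdot(\mathbf b-\tilde{\mathbf b})]\ge\sqrt d/C_0-C_0^2\sqrt k\ge\sqrt d/(2C_0).$$

The Cauchy–Schwarz inequality gives $\mathbb E\|\mathbf b-\tilde{\mathbf b}\|^2\ge1/(4C_0^4)$. Since $\|\mathbf b-\tilde{\mathbf b}\|^2\le4C_0^2$, it follows that

$$\mathbb P\big(\|\mathbf b-\hat{\mathbf b}\|^2\ge\delta\big)\ge\delta.\tag{22}$$

**Many copies.** Let $\mathcal T$ consist of the algorithm's random seed, queries and answers, and put $\hat{\mathbf b}_i=\mathbb E[\mathbf b_i\mid\mathcal T]$. Each query is determined by the past and reveals a function of a single copy. By induction on the queries, the copies remain independent given $\mathcal T$. The mean square error is therefore at least $M^{-2}\sum_i\mathbb E\|\mathbf b_i-\hat{\mathbf b}_i\|^2$.

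Let $N_i$ count the queries to copy $i$. An algorithm for that copy alone can simulate the others and return $\hat{\mathbf b}_i$, giving up if more than $k$ queries are needed. Eq. 22 then gives $\mathbb P(\|\mathbf b_i-\hat{\mathbf b}_i\|^2\ge\delta)\ge\delta-\mathbb P(N_i>k)$. Since $\sum_i\mathbb P(N_i>k)\le N/(k+1)\le\delta M/2$, the error is at least $\delta^2/(2M)$. The last claim follows from independence and (i). □

### B.4 The lower bound of Theorem 1

The walls below have the scale $d^{-1/2}$ familiar from rounding in high dimension [16]. We construct them from a code and a softmax.

**Lemma 4 (One bit per query).** *There is a random smooth $G:\mathbb R^d\to[-1,1]$ with $\|\nabla^jG\|\le C_jd^{j/2}$ for every $j$, such that the oracle returning all derivatives of $G$ at a point hides $\mathbf b=\mathbb E_{\boldsymbol\xi}[\boldsymbol\xi\,\omega(G(\boldsymbol\xi))]$ with an absolute constant.*

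*Proof.* **The code.** Let $\mathcal V\subset\{-1,1\}^d$ be a maximal set with pairwise Hamming distances greater than $d/4$. The Hamming balls of radius $d/4$ around its points cover the cube. By Hoeffding's inequality each holds a fraction at most $e^{-d/8}$ of the cube, so $|\mathcal V|\ge e^{d/8}$. Distinct points of $\mathcal V$ are at Euclidean distance at least $\sqrt d$.

Sudakov's inequality [14] states that a finite set with pairwise distances at least $\Delta$ satisfies $\mathbb E\max_{\mathbf v}\mathbf v\cdot\boldsymbol\xi\ge c\Delta\sqrt{\log|\mathcal V|}$. Hence, for an absolute $c_1>0$,

$$\mathbb E\max_{\mathbf v\in\mathcal V}\mathbf v\cdot\boldsymbol\xi\ge c_1d.\tag{23}$$

**The cells.** Put $\beta=32/c_1^2$ and

$$p_{\mathbf v}(\mathbf x)=\frac{e^{\beta\mathbf v\cdot\mathbf x}}{\sum_{\mathbf v'}e^{\beta\mathbf v'\cdot\mathbf x}},\qquad\bar{\mathbf v}(\mathbf x)=\sum_{\mathbf v}p_{\mathbf v}(\mathbf x)\,\mathbf v.$$

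Differentiating gives

$$\operatorname{div}\bar{\mathbf v}=\frac\beta2\sum_{\mathbf v,\mathbf v'}p_{\mathbf v}p_{\mathbf v'}\|\mathbf v-\mathbf v'\|^2\ge\frac{\beta d}2\Big(1-\max_{\mathbf v}p_{\mathbf v}\Big).$$

By Gaussian integration by parts, $\mathbb E\operatorname{div}\bar{\mathbf v}(\boldsymbol\xi)=\mathbb E[\boldsymbol\xi\cdot\bar{\mathbf v}(\boldsymbol\xi)]\le d$. Markov's inequality yields

$$\mathbb P\Big(\max_{\mathbf v}p_{\mathbf v}(\boldsymbol\xi)<\tfrac34\Big)\le8/\beta=c_1^2/4.\tag{24}$$

**The function.** Fix a smooth $\psi:[0,1]\to[0,1]$ that vanishes on $[0,\frac35]$ and equals one on $[\frac34,1]$. Draw $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ and set

$$G(\mathbf x)=\sum_{\mathbf v\in\mathcal V}\operatorname{sign}(\mathbf w\cdot\mathbf v)\,\psi\big(p_{\mathbf v}(\mathbf x)\big).$$

At most one $p_{\mathbf v}(\mathbf x)$ exceeds $\frac12$. Thus near any point all terms but at most one vanish, and the point determines which term remains. A derivative of order $j$ of $p_{\mathbf v}$ along unit directions is a sum of at most $C_j$ terms. Each term is a product of $p_{\mathbf v}$ and $j$ factors of size at most $\beta\sqrt d$, some of them averaged under $p$. The chain rule gives $\|\nabla^jG\|\le C_jd^{j/2}$.

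**Condition (i).** The vector $\mathbf b$ is odd in $\mathbf w$, and $\|\mathbf b\|\le1$ because $|\omega(G)|\le1$. Since $\omega$ is odd and $\mathbb E[\mathbf w\operatorname{sign}(\mathbf w\cdot\mathbf v)]=\sqrt{2/(\pi d)}\,\mathbf v$,

$$\mathbb E[\mathbf w\cdot\mathbf b]=\sqrt{\frac2{\pi d}}\ \mathbb E\sum_{\mathbf v}\omega\big(\psi(p_{\mathbf v}(\boldsymbol\xi))\big)\,\mathbf v\cdot\boldsymbol\xi.$$

The sum equals $\max_{\mathbf v}\mathbf v\cdot\boldsymbol\xi$ times a weight in $[0,1]$, and that weight is one outside the event of Eq. 24. The maximum has absolute value at most $\sqrt d\|\boldsymbol\xi\|$, hence $L^2$ norm at most $d$. By Eqs. 23 and 24 and the Cauchy–Schwarz inequality, the expected sum is at least $c_1d/2$. So $\mathbb E[\mathbf w\cdot\mathbf b]\ge c\sqrt d$.

**Condition (ii).** The answer to a query is determined by the query and one sign. For a fixed seed, an algorithm with $k$ queries therefore has at most $2^k$ possible outputs. The expected maximum of $\mathbf w\cdot\mathbf e$ over $2^k$ vectors of norm at most one is at most $\sqrt{2k\log2}$. □

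*Proof of the lower bound of Theorem 1.* In Eq. 19 take $\Lambda_1=1$, $\Lambda_2=\Lambda$ and $m=\lceil H\rceil$. Then $B=\sigma\sqrt m\ge\nu$, $A/B\ge H/\nu$ and $\gamma^{m+1}\ge e^{-3}$.

Let $G_1,\dots,G_M$ be independent copies from Lemma 4, with $M$ from Lemma 3, and put $\kappa_i(\mathbf x)=\varepsilon_0h\,G_i(\mathbf x/B)$. Then $\|\nabla\kappa_i\|\le\varepsilon_0hC_1\sqrt d/\nu=\varepsilon_0C_1$, which is at most $\frac12$ for a small absolute $\varepsilon_0\le1$. By Lemma 1, $W(\varepsilon_0h)\ge cS(h)$.

By Eq. 21 and Lemma 3, the error of any algorithm, averaged over these tasks, is at least

$$c\,\frac{H^2}{\nu^2}\,S(h)^2\,\frac dN=c\,\frac{H^2}N\Big(\frac{S(h)}h\Big)^2.$$

The worst case is at least the average. □

### B.5 The lower bound of Theorem 2

As in [12], a value reveals only one linear measurement. Let $\mathbf b$ be uniform on the unit sphere, let $\mathbf w=\sqrt d\,\mathbf b$, and let the oracle return $\mathbf b\cdot\mathbf x$ at the point $\mathbf x$. Condition (i) holds with $C_0=1$.

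For (ii) we may assume that there are $k\le d$ queries and that they are orthonormal. After each query, the unobserved component of $\mathbf b$ is conditionally uniform on a sphere in the orthogonal complement of the queries. The conditional mean of $\mathbf b$ is thus its projection on their span. By induction, this projection has mean square $k/d$. Hence $\mathbb E[\mathbf w\cdot\mathbf e]\le\sqrt k$.

Take $\Lambda_1,\Lambda_2,m$ as in Appendix B.4 and $\kappa_i(\mathbf x)=\frac12\tanh(\mathbf b_i\cdot\mathbf x)$. With $\zeta\sim\mathcal N(0,1)$,

$$\mathbb E\big[\boldsymbol\xi\,W(\kappa_i(B\boldsymbol\xi))\big]=\mathbf b_i\ \mathbb E\big[\zeta\,W(\tfrac12\tanh B\zeta)\big].$$

The last expectation is at least $\mathbb P(|\zeta|\ge1)\,W(3\nu/8)\ge cS(\nu)$. Eq. 20 and Lemma 3 give an error of at least $c(H/\nu)^2S(\nu)^2d/N$. □

## C Proofs of Section 4

### C.1 Proof of Theorem 3

We again assume $d=D\le N$.

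*Proof of part (a).* Take $\Lambda_1=\Lambda$, $\Lambda_2=1$ and $m=\lceil H\rceil+t^*$. Then $B^2\ge\sigma^2H\Lambda^{2t^*}\ge d$. With $G_i$ from Lemma 4, the functions $\kappa_i(\mathbf x)=\varepsilon_0G_i(\mathbf x/B)$ satisfy $\|\nabla^j\kappa_i\|\le\varepsilon_0C_j$, so the family is uniformly smooth.

We have $W(\varepsilon_0)\ge cH$ and $\gamma^{m+1}\ge e^{-4}h^\alpha$. Since $B^2\le\sigma^2\Lambda^{m-1}A$,

$$\frac{A^2}{B^2}\ge\frac1{\sigma^2}\sum_{k<m}\Lambda^{-k}\ge e^{-1/\alpha}\frac{H^2}{\nu^2}.$$

Eq. 21 and Lemma 3 give an error of at least $c_\alpha H^4h^{2\alpha-2}/N$. By Eq. 7, this is the rate of Theorem 1. □

Part (b) uses a Gaussian field whose covariance is a square. Sums of squares were used to prove lower bounds for quadrature in such spaces in [17, 18]. Here they also account for observed gradients.

**Lemma 5 (A smooth mask).** *There is a random smooth $G:\mathbb R^d\to\mathbb R$ with $\|\nabla^jG\|\le C_j\sqrt{d\log2d}$ for every $j\ge0$, such that the oracle returning $G$ and $\nabla G$ at a point hides $\mathbf b=\mathbb E_{\boldsymbol\xi}[\boldsymbol\xi\,\omega(G(\boldsymbol\xi))]$ with an absolute constant.*

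*Proof.* **The field.** Put $\pi_n=2^{-|n|}/3$ for $n\in\mathbb Z$, and

$$\mathcal K(\mathbf x,\mathbf x')=\prod_{l=1}^d\sum_{n\in\mathbb Z}\pi_ne^{in(x_l-x'_l)},$$

so that $\mathcal K(\mathbf x,\mathbf x)=1$. Let $Z$ be the centred real Gaussian field with covariance $\mathcal K^2$, and let $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ be independent of it. Set

$$G(\mathbf x)=Z(\mathbf x)+\frac1{\sqrt d}\sum_lw_l\sin x_l.$$

We first work under this Gaussian law, and at the end condition on an event of high probability.

The Fourier coefficients of $\mathcal K^2$ are $\varpi_{\mathbf n}=\prod_l(\pi*\pi)_{n_l}$. They decay exponentially, so $Z$ is smooth and periodic. The reproducing kernel Hilbert space $\mathcal H$ of $\mathcal K^2$ has norm $\|\phi\|_{\mathcal H}^2=\sum_{\mathbf n}|\hat\phi(\mathbf n)|^2/\varpi_{\mathbf n}$. Shifting one coordinate of $\mathbf n$ by one changes $\varpi_{\mathbf n}$ by a factor of at most two. Multiplication by $\sin x_l$ therefore has norm at most $\sqrt2$ on $\mathcal H$.

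**What $k$ queries reveal.** Fix points $\mathbf x^1,\dots,\mathbf x^k$. In the Hilbert space of $\mathcal K$, let $(\phi_a)$ be an orthonormal basis of the span of the $\mathcal K(\cdot,\mathbf x^i)$, and put $U=\sum_a\phi_a^2$. The number $U(\mathbf x)$ is the squared norm of the projection of the unit vector $\mathcal K(\cdot,\mathbf x)$ on that span. Thus $U\le1$ everywhere and $U(\mathbf x^i)=1$, which forces $\nabla U(\mathbf x^i)=\mathbf 0$.

Restriction to the diagonal is a contraction from the tensor square of the space of $\mathcal K$ into $\mathcal H$ [19]. Hence $\|U\|_{\mathcal H}^2\le\|\sum_a\phi_a\otimes\phi_a\|^2\le k$. The function $U_l=U\sin(x_l)/\sqrt d$ has the same values and gradients as $\sin(x_l)/\sqrt d$ at the $k$ points, and $\|U_l\|_{\mathcal H}^2\le2k/d$.

For any linear combination $\ell$ of values and derivatives observed at these points, $\operatorname{Var}\ell(Z)$ is the squared norm of $\ell$ as a functional on $\mathcal H$. Therefore

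$$\operatorname{Cov}\big(w_l,\ell(G)\big)^2=\ell(U_l)^2\le\frac{2k}d\operatorname{Var}\ell(Z)\le\frac{2k}d\operatorname{Var}\ell(G).$$

The conditional covariance of $\mathbf w$ given the observations thus has trace at least $d-2k$, and it is at most $\mathbf I$.

When each point is chosen from earlier answers, the conditional law given the transcript $\mathcal T$ is the same Gaussian law as for those points fixed in advance, by induction on the queries. So the two bounds on the covariance still hold, and $\mathbb E\|\mathbb E[\mathbf w\mid\mathcal T]\|^2\le2k$. Every output $\mathbf e$ of norm at most one then satisfies

$$\mathbb E(\mathbf w\cdot\mathbf e)^2\le2k+1.\tag{25}$$

**The correlation.** For fixed $\mathbf x$, the variance of $G(\mathbf x)$ lies in $[1,2]$, and its covariance with $\mathbf w\cdot\mathbf x$ is $\Gamma(\mathbf x)=d^{-1/2}\sum_lx_l\sin x_l$. Gaussian regression gives

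$$\mathbb E\big[(\mathbf w\cdot\mathbf x)\,\omega(G(\mathbf x))\big]=\Gamma(\mathbf x)\,\frac{\mathbb E[G(\mathbf x)\,\omega(G(\mathbf x))]}{\operatorname{Var}G(\mathbf x)}.$$

Since $\mathbf 1\{|u|\ge1\}\le u\,\omega(u)\le1+u^2$, the fraction lies in $[0.15,2]$. We have $\mathbb E\Gamma(\boldsymbol\xi)=e^{-1/2}\sqrt d$. Because $u\sin u\ge0$ on $[-\pi,\pi]$, the negative part of $\Gamma(\boldsymbol\xi)$ has mean at most $\sqrt d\,\mathbb E[|\zeta|;|\zeta|>\pi]\le0.006\sqrt d$. Hence

$$\mathbb E[\mathbf w\cdot\mathbf b]\ge0.07\sqrt d,\qquad\mathbb E\|\mathbf b\|^2\le\mathbb E\,\omega(G(\boldsymbol\xi))^2\le3.\tag{26}$$

**The derivatives.** Consider the process $X(\mathbf x,\mathbf e)=\partial_{\mathbf e}^jZ(\mathbf x)$, indexed by the torus and the unit sphere. A vector $\mathbf n$ with law $\varpi$ has independent centred coordinates with exponential tails, so $\|\mathbf n\cdot\mathbf v\|_{L^p}\le C_p\|\mathbf v\|$ for every $\mathbf v$. Thus $X$ has variance at most $C_j$, and

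$$\mathbb E|X(\mathbf x,\mathbf e)-X(\mathbf x',\mathbf e')|^2=\mathbb E\big|(\mathbf n\cdot\mathbf e)^je^{i\mathbf n\cdot\mathbf x}-(\mathbf n\cdot\mathbf e')^je^{i\mathbf n\cdot\mathbf x'}\big|^2\le C_j\big(\|\mathbf x-\mathbf x'\|^2+\|\mathbf e-\mathbf e'\|^2\big).$$

In this $L^2$ metric the index set has diameter at most $C_j$, and below that scale its covering numbers satisfy $\mathcal N(\epsilon)\le(C_j\sqrt d/\epsilon)^{2d}$. Dudley's inequality, $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$ [14], together with symmetry gives $\mathbb E\sup|X|\le C_j\sqrt{d\log2d}$. By polarisation the same bound holds for $\mathbb E\sup\|\nabla^jZ\|$. Every derivative of $G-Z$, including that of order zero, has norm at most $\|\mathbf w\|$.

**Conditioning.** Fix a small absolute $\epsilon_1\le\frac12$. Let $\mathcal E$ be the event that $\|\mathbf b\|\le C$ and $\sup\|\nabla^jG\|\le C_j\sqrt{d\log2d}$ for all $j$. By Markov's inequality, with summable failure probabilities, the constants can be chosen so that $\mathbb P(\mathcal E^{\rm c})\le\epsilon_1$. The event is invariant under $(\mathbf w,Z)\mapsto(-\mathbf w,-Z)$. We take the law conditioned on $\mathcal E$.

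By Hölder's inequality and Eq. 26,

$$\mathbb E[\mathbf w\cdot\mathbf b;\mathcal E]\ge\big(0.07-C\epsilon_1^{1/4}\big)\sqrt d\ge0.03\sqrt d.$$

Also $\mathbb E[\|\mathbf w\|^2\mid\mathcal E]\le2d$, and $\mathbb E[\mathbf b\mid\mathcal E]=\mathbf 0$ by symmetry. This is condition (i). For $k\ge1$, Eq. 25 gives $\mathbb E[\mathbf w\cdot\mathbf e\mid\mathcal E]\le2\sqrt{3k}$. For $k=0$ this mean vanishes by symmetry. This is condition (ii). □

*Proof of part (b).* Take $\Lambda_1=1$, $\Lambda_2=\Lambda$ and $m=\lceil H\rceil$, and change the reset of $\mathbf x$ to $\mathcal N(\mathbf 0,(2-\sigma^2m)\mathbf I)$. This is possible because $\sigma^2m\le2$. Eqs. 20 and 21 then hold with $A=m$ and $B=\sqrt2$, also when $\sigma=0$.

Put $\varepsilon=\varepsilon_0/\sqrt{d\log2d}$ and $\kappa_i(\mathbf x)=\varepsilon G_i(\mathbf x/\sqrt2)$, with independent $G_i$ from Lemma 5. For a small absolute $\varepsilon_0$, these tasks satisfy Assumption 1, are uniformly smooth and have one unstable direction. By Eq. 15, $W(\varepsilon)\ge cH\varepsilon^\alpha$. Eq. 21 and Lemma 3 give an error of at least $cH^4\varepsilon^{2\alpha}d/N$, which is Eq. 13. □

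### C.2 Proof of Theorem 4

Translate the parameter so that $\boldsymbol\theta=\mathbf 0$. The function $P$ is $\lambda/2$-strongly concave and has a $3\lambda/2$-Lipschitz gradient. Its maximiser $\boldsymbol\theta^*$ satisfies $\lambda\boldsymbol\theta^*=\nabla J_\sigma(\boldsymbol\theta^*)$, so

$$\|\boldsymbol\theta^*\|\le\frac2\lambda\|\nabla J_\sigma(\mathbf 0)\|,\qquad\frac\lambda4\|\boldsymbol\theta'-\boldsymbol\theta^*\|^2\le\max P-P(\boldsymbol\theta')\le\frac{3\lambda}4\|\boldsymbol\theta'-\boldsymbol\theta^*\|^2.\tag{27}$$

Write $\mathcal R$ for the right side of Eq. 11 when $q\ge1$, and of Eq. 12 when $q=0$.

**The lower bound.** Use the tasks of Appendix B.4 or B.5. Differentiating Eq. 20 twice on the Gaussian density gives

$$\|\nabla^2J_\sigma\|\le\sqrt2\,(A/B)^2\sup|W|\le6H^2/\sigma^2\le6\lambda/C_*.$$

These tasks therefore belong to the class when $C_*\ge12$, and Eq. 27 gives $\|\lambda\boldsymbol\theta^*-\nabla J_\sigma(\mathbf 0)\|\le(12/C_*)\|\nabla J_\sigma(\mathbf 0)\|$.

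On them $\nabla J_\sigma(\mathbf 0)=a\bar{\mathbf b}$, for a fixed number $a$ with $a^2/M\ge c\mathcal R$. Apply Lemma 3 to the estimate $\lambda\hat{\boldsymbol\theta}/a$:

$$\lambda\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_{L^2}\ge\frac a{\sqrt M}\Big(\frac\delta{\sqrt2}-\frac{12C_0}{C_*}\Big)\ge c\sqrt{\mathcal R}$$

for $C_*$ large. By Eq. 27, the expected shortfall is at least $c\mathcal R/\lambda$.

**The upper bound.** If $q=0$ and $N<2d$, return $\mathbf 0$ and use Eqs. 18 and 27. Otherwise Appendix B.1 gives, at any parameter and from at most two rollouts, an estimate of $\nabla J_\sigma$ with squared bias at most $C\mathcal R$ and variance at most $CN\mathcal R$. Let $\mathbf X_n$ be such an estimate at $\boldsymbol\theta_n$, and iterate from $\boldsymbol\theta_0=\mathbf 0$:

$$\boldsymbol\theta_{n+1}=\boldsymbol\theta_n+\frac{2\eta_n}\lambda(\mathbf X_n-\lambda\boldsymbol\theta_n),\qquad\eta_n=\frac2{n+4}.$$

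With the exact gradient, this map fixes $\boldsymbol\theta^*$ and contracts distances by $1-\eta_n$. By convexity of the square, $e_n=\mathbb E\|\boldsymbol\theta_n-\boldsymbol\theta^*\|^2$ satisfies

$$e_{n+1}\le(1-\eta_n)e_n+\frac{C\mathcal R}{\lambda^2}\big(\eta_n+N\eta_n^2\big).$$

Since $S(y)/y$ is nonincreasing, Eqs. 18 and 27 give $e_0\le CN\mathcal R/\lambda^2$. Induction, using $(n+3)(n+5)\le(n+4)^2$, gives

$$e_n\le\frac{C\mathcal R}{\lambda^2}\Big(1+\frac N{n+4}\Big).$$

At $n=\lfloor N/2\rfloor$, Eq. 27 bounds the expected shortfall by $C\mathcal R/\lambda$. □
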